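# Strong Coordination of Sufficiently Noisy Actions with Independent Signals Has No Critical Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the $L^1$ distance to an i.i.d. target can decay when signals and actions are strongly coordinated over a discrete memoryless channel, with unconstrained common randomness. Suppose that the signals $(X,Y)$ are independent of the source and action $(U,V)$, and that the action satisfies an explicit noise condition. For every channel and input distribution, apart from one boundary case, we show that the optimal exponent is the sphere-packing expression $\sup_{s\ge0}s[I_{1/(1+s)}(X;Y)-I_{1+s}(U;V)]$, where $I_\alpha$ is Sibson's information. The formula remains exact below the critical rate and can exceed the zero-rate error exponent of the channel. When it is infinite, the distance is exactly zero at finite length, even on channels whose zero-error capacity vanishes. The noise condition holds near every product distribution of full support, and it cannot simply be removed.

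## I. Introduction

Coordination asks which joint behavior a group of agents can produce with limited communication [1]. *Empirical coordination* prescribes the joint histogram of their actions. *Strong coordination* prescribes the law of the whole sequence, which must be close in $L^1$ distance to an i.i.d. target. On a noisy link an observer may also see the channel input and output, and Cervia, Luzzi, Le Treust and Bloch [2] therefore included these signals in the target. They bounded the resulting region and determined it for a perfect channel, for a lossless decoder, and for signals independent of the actions.

Cervia, Oechtering and Skoglund [3] posed this problem at a fixed blocklength and proposed an inner bound. They closed by observing that the distance can be traded against the rate conditions, down to exponentially small values. Later finite-length work, on strong coordination [4] and on empirical coordination [5], treats error-free links. We ask for the best possible exponential decay over a noisy channel.

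For channel simulation over an error-free link with unlimited common randomness, the exponent is known at every rate [6]; see also [7]. Simulation of one noisy channel by another, with the signals left out of the target, was studied in [8]. Its strong converse exponent is given in [9], and its second-order rate with no-signalling assistance in [10]. None of these works gives the error exponent over a noisy link. There is also an apparent obstacle. For $V=U$ the problem contains joint source-channel coding, where the random coding and sphere-packing exponents in general agree only above a critical rate [11], [12]. At low rates the sphere-packing exponent is generally unattainable [13].

We show that this obstacle disappears when the action is sufficiently noisy and the signals are independent of the source and the action. With unconstrained common randomness, and outside one boundary case, the sphere-packing exponent is then exact for every channel. No feedback or nonlocal assistance is used. The result covers, for example, a uniform binary source and an action that differs from it with a probability between $1/3$ and $1/2$. Our converse applies to a larger class of targets. Within that class it is tight above the critical rate in all three cases solved in [2].

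The scheme makes decoding errors part of the noise that the action must contain anyway. When several codewords are plausible, the decoder mixes them letter by letter, and the encoder biases its description in advance to offset the mixing. We use the Poisson functional representation [14], [15], Gallager's bound [11] and the minimax theorem. The mixing rule and its precompensation are the new ingredients.

Section II fixes the notation and the model and recalls the asymptotic results. Section III states and proves the fixed-length results.

## II. System model and background

### A. Preliminaries

Alphabets are finite, logarithms are natural, and $[\![a,b]\!]=\{a,\dots,b\}$. We write $\|\cdot\|_1$ for the $L^1$ norm and $\mathbb D$ for relative entropy. Boldface letters denote sequences. Distributions, kernels and likelihood ratios are extended to sequences by taking products.

**Definition 1 (Sibson's information [16]).** For $(A,B)\sim P$ and $\alpha\in(0,1)\cup(1,\infty)$,
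$$I_\alpha(A;B)=\frac{\alpha}{\alpha-1}\log\sum_b\Big(\sum_aP(a)P(b|a)^\alpha\Big)^{1/\alpha}.\tag{1}$$

This quantity is nondecreasing in $\alpha$. Its limits are $I_1=I(A;B)$ and
$$I_0=-\log\max_b\sum_{a:P(b|a)>0}P(a),\qquad I_\infty=\log\sum_b\max_{a:P(a)>0}P(b|a).$$

**Lemma 1 (Poisson functional representation [14], [15]).** *Let $R$ be a finite measure of full support on a finite set. Let $\{(w_i,t_i)\}$ be a Poisson process with intensity $R\times\mathrm{Leb}_{(0,\infty)}$. Given a distribution $\nu$, put $r=\nu/R$. Select the point $(W,T)$ that minimizes $t_i/r(w_i)$, and let $Z$ be the minimum. Then $W\sim\nu$, and $Z$ is a unit exponential independent of $W$. Given $(W,Z)$, the other points form a Poisson process with the original intensity restricted to $\{t>Zr(w)\}$.*

### B. Point-to-point setting

An encoder observes an i.i.d. source $\mathbf U$ with distribution $\bar P_U>0$. It shares with the decoder a random variable $C$, independent of the source. It sends $\mathbf X=f_n(\mathbf U,C)$ over $n$ uses of a memoryless channel $\bar P_{Y|X}$, and the decoder produces $\mathbf V=g_n(\mathbf Y,C)$. Private randomness can be absorbed into $C$.

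For a target $\bar P=\bar P_U\bar P_{X|U}\bar P_{Y|X}\bar P_{V|UXY}$, define
$$\varepsilon_n=\min\big\|P_{\mathbf{UXYV}}-\bar P^{\otimes n}\big\|_1,$$
where the minimum runs over all codes and all laws of $C$.

The induced distributions form the convex hull of those of the finitely many deterministic codes, so the minimum exists. Let $d=|\mathcal U||\mathcal X||\mathcal Y||\mathcal V|$. By Carathéodory's theorem, an optimal $C$ needs at most $d^n$ values.

For $\alpha\in(1,\infty]$, let $Q_\alpha(v)$ be the distribution proportional to $(\sum_u\bar P(u)\bar P(v|u)^\alpha)^{1/\alpha}$, read as a maximum when $\alpha=\infty$. Direct substitution gives
$$\mathbb E\bigg[\Big(\frac{\bar P(V|U)}{Q_{1+s}(V)}\Big)^s\bigg]=e^{sI_{1+s}(U;V)},\qquad \frac{\bar P(v|u)}{Q_\infty(v)}\le e^{I_\infty(U;V)}.\tag{2}$$

### C. Asymptotic case

By [2], $\varepsilon_n\to0$ if the target is a marginal of some $\bar P_U\bar P_{W|U}\bar P_{X|UW}\bar P_{Y|X}\bar P_{V|WY}$ with $I(W;U)<I(W;Y)$. In the absence of channel state, the three cases solved there are $Y=X$, $V=U$, and $(U,V)$ independent of $(X,Y)$. Each of them satisfies the Markov chains
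$$V-(U,X)-Y,\qquad U-(Y,V)-X.\tag{3}$$
The third case is our main subject. In it, an observer of the signals learns nothing about the source or the action.

## III. Non-asymptotic case

**Definition 2 (Noisy action).** Suppose that $\bar P_{V|U}>0$. For $u\in\mathcal U$ and $\alpha\in(1,\infty]$, let $a$ and $b$ be the largest and smallest values of $v\mapsto\bar P(v|u)/Q_\alpha(v)$. Let $p$ be the probability under $\bar P(\cdot|u)$ that the value is $b$. We call $\bar P_{UV}$ *noisy* if, for all $u$ and $\alpha$,
$$(1-p)(1-b/a)\le p.\tag{4}$$

The main result allows $k$ source letters and $k$ actions per channel use. The case $k=1$ is the one in the abstract.

**Theorem 1 (Exponent at all rates).** *Let $\bar P_{UV}$ be noisy, let $\bar P_{XY}$ be arbitrary, and let $k\ge1$ be an integer. For the target $\bar P_{UV}^{\otimes k}\bar P_{XY}$, put*
$$E_{\rm sp}=\sup_{s\ge0}\ s\big[I_{1/(1+s)}(X;Y)-kI_{1+s}(U;V)\big].\tag{5}$$

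*(i) If $I_0(X;Y)<kI_\infty(U;V)$, then $E_{\rm sp}<\infty$ and*
$$\log\varepsilon_n=-nE_{\rm sp}+O(\sqrt n\log n).$$

*(ii) If $I_0(X;Y)>kI_\infty(U;V)$, then $E_{\rm sp}=\infty$ and $\varepsilon_n=0$ for all sufficiently large $n$.*

The converse needs neither independence nor noise. For a general target and $\alpha=1+s$, define
$$\Omega(s)=-\log\sum_y\Bigg\{\sum_v\bigg[\sum_u\bar P(u)\Big(\sum_x\bar P(x|u)\bar P(y|x)^{1/\alpha}\bar P(v|u,x,y)\Big)^{\alpha}\bigg]^{1/\alpha}\Bigg\}^{\alpha},\tag{6}$$
$$\Xi=\max_y\sum_v\max_u\sum_{x:\bar P(y|x)>0}\bar P(x|u)\bar P(v|u,x,y),$$
and put $E_{\rm sp}=\sup_{s\ge0}\Omega(s)$. For the target of Theorem 1 the sums factor. This definition then agrees with (5), and $\log\Xi=kI_\infty(U;V)-I_0(X;Y)$. For $Y=X$, the condition $\Xi\le1$ is Pearl's instrumental inequality [17].

**Theorem 2 (Sphere-packing bound).** *Consider any target with $\Xi>1$.*

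*(i) The supremum defining $E_{\rm sp}$ is attained, and $\log\varepsilon_n\ge-nE_{\rm sp}-O(\log n)$.*

*(ii) If (3) holds and the supremum is attained at some $s\le1$, then $\log\varepsilon_n=-nE_{\rm sp}+O(\log n)$.*

As in channel coding, we say that a target is *above the critical rate* when the supremum is attained at some $s\le1$.

*Outline of the proofs.*

- A. A count over one type class gives Theorem 2(i).
- B. Ordinary random coding gives Theorem 2(ii).
- C. A scheme with a mixing decoder and a precompensating encoder is constructed.
- D. Its $L^1$ distance is bounded for every $s>0$.
- E. The noise condition reduces this bound to (5).

**Remark 1 (Which actions are noisy).** For every $\alpha$,
$$\frac{Q_\alpha(v')}{Q_\alpha(v)}\ge\min_{u'}\frac{\bar P(v'|u')}{\bar P(v|u')}.$$
Hence (4) holds if all the odds ratios satisfy
$$\frac{\bar P(v|u)\bar P(v'|u')}{\bar P(v'|u)\bar P(v|u')}\ge1-\min_{u'',v''}\bar P(v''|u'').$$
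This covers a neighborhood of every product distribution of full support.

The class also contains strongly dependent pairs. Let $U$ be uniform on $q$ letters. Let $V=U$ with probability $t\ge1/q$, and let $V$ be uniform on the other letters otherwise. Then $Q_\alpha$ is uniform, and (4) reduces to $t\le q/(2q-1)$. In particular, $t=1/2$ is allowed for every $q$.

**Remark 2 (Comparison with communication).** Take a binary symmetric channel with crossover probability $0.01$ and uniform input. Let $U$ be a uniform bit, let $V$ be $U$ flipped with probability $0.45$, and let $k=1$. Setting $s=3$ in (5) gives $E_{\rm sp}>0.92$. In contrast, a growing number of messages cannot be sent with an error exponent above $-\frac12\log(2\sqrt{0.01\cdot0.99})<0.81$ [13].

**Remark 3 (Exact coordination).** Let $X$ be uniform on 11 letters, and let $Y$ be a uniformly chosen 8-element set containing $X$. Any two inputs can be confused, so the zero-error capacity is zero. Let $V$ be a uniform bit $U$ flipped with probability $1/3$. Since $I_0(X;Y)=\log\frac{11}8>\log\frac43=I_\infty(U;V)$, this target is attained exactly at finite length.

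The maximum of $I_0(X;Y)$ over input distributions is the logarithm of the fractional packing number. For messages, this rate is reached without error by using no-signalling assistance [18] or lists of growing size [19]. The scheme here has common randomness only and outputs one sequence.

### A. Sphere-packing bound

Let $\tilde P$ range over distributions supported within the support of $\bar P$. With entropies and expectations taken under $\tilde P$, set
$$D=\mathbb D(\tilde P\|\bar P),\qquad \Delta=H(V|Y)+H(X|U,Y,V)+\mathbb E\log\big[\bar P(X|U)\bar P(V|U,X,Y)\big].$$
The function $D$ is convex and $\Delta$ is concave. With $\alpha=1+s$,
$$\begin{aligned}s\Delta-D={}&H(Y)+\alpha H(V|Y)+H(U|Y,V)+\alpha H(X|U,Y,V)\\&+\mathbb E\log\big[\bar P(U)\bar P(Y|X)\bar P(X|U)^\alpha\bar P(V|U,X,Y)^\alpha\big].\end{aligned}$$
Maximize successively over $\tilde P_{X|UYV}$, $\tilde P_{U|YV}$, $\tilde P_{V|Y}$ and $\tilde P_Y$, using the identity $\max_P\{\gamma H(P)+\mathbb E_P\phi\}=\gamma\log\sum e^{\phi/\gamma}$. Do the same for $\Delta$ alone. The results are
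$$\min(D-s\Delta)=\Omega(s),\qquad\max\Delta=\log\Xi>0.\tag{7}$$
Thus Slater's condition holds. By Lagrange duality, $E_{\rm sp}=\min\{D:\Delta\ge0\}$, and the supremum over $s$ is attained.

Now let $\tilde P$ be a type with denominator $n$ and type class $\mathcal T$. We use the standard counting bounds [20]. Under a deterministic code, an outcome in $\mathcal T$ is specified by $\mathbf y$, which fixes $\mathbf v$, and then by $\mathbf u$, which fixes $\mathbf x$. There are at most $e^{n[H(Y)+H(U|Y,V)]}$ such outcomes. Each has probability $e^{n\mathbb E\log[\bar P(U)\bar P(Y|X)]}$. Therefore $P(\mathcal T)\le e^{-n(D+\Delta)}$, and this bound survives averaging over $C$. Since $\bar P^{\otimes n}(\mathcal T)\ge(n+1)^{-d}e^{-nD}$,
$$\varepsilon_n\ge e^{-nD}\big[(n+1)^{-d}-e^{-n\Delta}\big].$$

Mix a minimizer of $D$ subject to $\Delta\ge0$ with a maximizer of $\Delta$, giving the latter weight $c'(\log n)/n$. Round the mixture to a type without enlarging its support. Rounding changes $D$ and $\Delta$ by $O((\log n)/n)$, with a constant independent of $c'$. For large $c'$ we obtain $n\Delta\ge d\log(n+1)+1$ and $nD\le nE_{\rm sp}+O(\log n)$. This proves Theorem 2(i). ∎

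### B. Random coding above the critical rate

This step combines Poisson matching [15] with Gallager's bound. Assume (3) and $s\in[0,1]$, and write $w=(\mathbf x,\mathbf v)$.

The encoder applies Lemma 1 with counting measure $R$ and $\nu=\bar P(\cdot|\mathbf u)$, and sends the selected $\mathbf x$. The selected point and the channel output have joint density
$$m(w,t,\mathbf y)=\bar P(\mathbf y|\mathbf x)\sum_{\mathbf u:\bar P(w|\mathbf u)>0}\bar P(\mathbf u)\,e^{-t/\bar P(w|\mathbf u)}.$$
The decoder outputs the $\mathbf v$ of a point that maximizes $m$. By the first chain in (3), the source, the selected pair and the channel output have exactly the target law. Hence $\varepsilon_n$ is at most twice the probability of choosing a wrong point.

By Lemma 1 and the inequality $\min\{1,z\}\le z^s$, that probability, given the selected point and $\mathbf y$, is at most
$$\bigg(\sum_{w'}\int_0^\infty\Big(\frac{m(w',t',\mathbf y)}{m(w,t,\mathbf y)}\Big)^{1/\alpha}dt'\bigg)^{s}.$$
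The average of this bound is $\sum_{\mathbf y}(\sum_w\int m^{1/\alpha}dt)^\alpha$.

The probability $\bar P(w|\mathbf u)$ takes at most $N=(n+1)^d$ positive values $z$. Writing $m=\sum_zc_ze^{-t/z}$, we get
$$\int m^{1/\alpha}dt\le\alpha\sum_zc_z^{1/\alpha}z\le2N\Big(\sum_zc_zz^\alpha\Big)^{1/\alpha}.$$
Consequently,
$$\varepsilon_n\le8N^2\Bigg[\sum_y\bigg(\sum_{x,v}\bar P(y|x)^{1/\alpha}\Big(\sum_u\bar P(u)\bar P(x,v|u)^\alpha\Big)^{1/\alpha}\bigg)^\alpha\Bigg]^n.$$

Fix $(y,v)$. By the second chain in (3), the vectors $u\mapsto\bar P(x,v|u)$ with $\bar P(y|x)>0$ are proportional. The sum over $x$ can therefore be moved inside the norm over $u$, and the bracket equals $e^{-\Omega(s)}$. With part (i), this proves Theorem 2(ii). ∎

### C. Fixed-length coordination scheme

From now on the target is $\bar P_{UV}^{\otimes k}\bar P_{XY}$ with $\bar P_{V|U}>0$. The sequences $\mathbf u,\mathbf v$ have length $kn$. Condition (4) is not needed until Section III-E.

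Fix a distribution $Q>0$ on $\mathcal V$. Put $L(u,v)=\bar P(v|u)/Q(v)$ and, for $\theta>0$, $M_\theta(u)=\sum_v\bar P(v|u)L(u,v)^\theta$. Define
$$\Gamma_\theta(v|v')=\frac{\mathbb 1\{v=v'\}+\theta Q(v)}{1+\theta},\qquad h_\theta(u,v)=\frac{L(u,v)^\theta+\theta M_\theta(u)/L(u,v)}{1+\theta}.\tag{8}$$
These satisfy
$$\sum_{v'}\bar P(v'|u)L(u,v')^\theta\,\Gamma_\theta(v|v')=\bar P(v|u)h_\theta(u,v).\tag{9}$$
We extend $h_\theta$ to sequences by products, so (9) holds for sequences too. Finally, let
$$K(s)=\sup_{0<\theta\le s}\mathbb E\big[h_\theta(U,V)^{s/\theta}\big].$$
Summing (9) at $\theta=s$ shows that $K(s)\ge\mathbb E[L(U,V)^s]$.

**Proposition 1.** *There are constants $c$ and $n_0$, depending only on the target and on $Q$, such that for all $n\ge n_0$ and all $s>0$,*
$$\varepsilon_n\le6\,K(s)^{kn}\exp\big\{-nsI_{1/(1+s)}(X;Y)+cs\sqrt n\log n\big\}.\tag{10}$$

The proof occupies this subsection and the next. Identity (9) explains the design. A collision between codewords will tilt the law of the transmitted description by $L^\theta$, and the decoder will dilute that description by $\Gamma_\theta$. To first order in $L-1$, the two effects cancel.

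*1) Parameters and levels.* Let $p_X$ be the least positive value of $\bar P_X$. Put $\pi_j=e^{-j\sqrt n}$ and $\mathcal J=[\![0,j_{\max}]\!]$, where $j_{\max}$ is the least $j$ with $\pi_j\le p_X^n$. Thus $|\mathcal J|=O(\sqrt n)$. Define
$$\Theta=\{\kappa/\sigma:\kappa,\sigma\in[\![1,n^2]\!]\},\qquad\mathcal S=\{0\}\cup(\Theta\times\{1,2\}),\qquad\Lambda=|\mathcal S|^{|\mathcal J|},$$
$$\delta=\frac1{12|\mathcal S||\Theta||\mathcal J|},\qquad\beta_j=\frac{2en^2\Lambda|\mathcal J|}{\delta}\,\pi_j.$$

For $\xi\in[0,1]$ and $\mathbf X'\sim\bar P_X^{\otimes n}$, let
$$\Pi(\mathbf x,\mathbf y,\xi)=\mathbb P\{\bar P(\mathbf y|\mathbf X')>\bar P(\mathbf y|\mathbf x)\}+\xi\,\mathbb P\{\bar P(\mathbf y|\mathbf X')=\bar P(\mathbf y|\mathbf x)\}.$$
The *level* of $(\mathbf x,\xi)$ given $\mathbf y$ is the largest $j\in\mathcal J$ with $\Pi\le\pi_j$. The variable $\xi$ is always an independent uniform variable.

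If the codeword is drawn from $\bar P_X^{\otimes n}$ independently of $\mathbf y$, then $\Pi$ is uniform on $[0,1]$. The law of its level does not depend on $\mathbf y$ and gives mass at most $\pi_j$ to $j$.

Let $J$ be the level when $(\mathbf X,\mathbf Y)\sim\bar P_{XY}^{\otimes n}$. Then $\pi_J\le e^{\sqrt n}\,\Pi(\mathbf X,\mathbf Y,1)$. This holds also for $J=j_{\max}$, because $\Pi(\mathbf X,\mathbf Y,1)\ge p_X^n$. Moreover,
$$\Pi(\mathbf x,\mathbf y,1)\le\sum_{\mathbf x'}\bar P(\mathbf x')\Big(\frac{\bar P(\mathbf y|\mathbf x')}{\bar P(\mathbf y|\mathbf x)}\Big)^{1/(1+s)}.$$
Raise this to the power $s$ and average. Since $\log(\beta_j/\pi_j)=O(\sqrt n\log n)$, we obtain
$$\mathbb E[\beta_J^s]\le\exp\big\{-nsI_{1/(1+s)}(X;Y)+cs\sqrt n\log n\big\}.\tag{11}$$

*2) Reduction to one test.* Call a code *regular* if it comes with a variable $J$ such that:

- $(\mathbf X,\mathbf Y,J)$ has the law just described and is independent of $\mathbf U$;
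- $\mathbf V-(\mathbf U,J)-(\mathbf X,\mathbf Y)$ is a Markov chain.

Since codes can be mixed using $C$, the kernels $P_{\mathbf V|\mathbf UJ}$ of regular codes form a convex set. The distance achieved by a regular code is at most $\mathbb E\|P_{\mathbf V|\mathbf UJ}-\bar P(\cdot|\mathbf U)\|_1$. This equals twice the maximum, over tests $\tau$ with values in $[0,1]$, of
$$\mathbb E\Big[\sum_{\mathbf v}\bar P(\mathbf v|\mathbf U)\tau(\mathbf U,J,\mathbf v)-\tau(\mathbf U,J,\mathbf V)\Big].\tag{12}$$
The expression is affine in the test and in the kernel. By the minimax theorem and (11), it suffices to construct, for each fixed $\tau$, a regular code for which (12) is at most $3K(s)^{kn}\mathbb E[\beta_J^s]$.

*3) Precompensation.* Fix $\mathbf u$, drop it from the notation, and write $P(\mathbf v)=\bar P(\mathbf v|\mathbf u)$. For $j\in\mathcal J$ and $\theta\in\Theta$, put
$$\ell_{j\theta}(\mathbf v_0)=\min\{1,\beta_jL(\mathbf v_0)\}^\theta,\qquad G_{j\theta}(\mathbf v)=\beta_j^\theta h_\theta(\mathbf v),$$
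$$\psi_{j\theta}(\mathbf v_0,\mathbf v)=\ell_{j\theta}(\mathbf v_0)\,\mathbb 1\{G_{j\theta}(\mathbf v)\le1\}.$$
By (9),
$$\sum_{\mathbf v_0}P(\mathbf v_0)\ell_{j\theta}(\mathbf v_0)\Gamma_\theta(\mathbf v|\mathbf v_0)\le P(\mathbf v)G_{j\theta}(\mathbf v).\tag{13}$$

Define flows of probability mass and a biased law by
$$\Phi_\theta(\mathbf v_0,\mathbf v)=6\delta|\mathcal S|\,P(\mathbf v_0)\Gamma_\theta(\mathbf v|\mathbf v_0)\sum_j\psi_{j\theta}(\mathbf v_0,\mathbf v),$$
$$\mu(\mathbf v)=P(\mathbf v)+\sum_{\theta,\mathbf v'}\Phi_\theta(\mathbf v,\mathbf v')-\sum_{\theta,\mathbf v'}\Phi_\theta(\mathbf v',\mathbf v).$$
Each of the last two sums is at most $P(\mathbf v)/2$. For the first, use $\psi_{j\theta}\le1$. For the second, use (13) and the indicator in $\psi_{j\theta}$. The two sums have equal totals, so $\mu$ is a distribution with $P/2\le\mu\le2P$.

It follows that $\eta_\theta(\mathbf v_0,\mathbf v)=\Phi_\theta(\mathbf v_0,\mathbf v)/[\mu(\mathbf v_0)\Gamma_\theta(\mathbf v|\mathbf v_0)]$ satisfies
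$$3\delta|\mathcal S|\,\psi_{j\theta}\le\eta_\theta\le1/|\Theta|\qquad\text{for every }j.\tag{14}$$

Draw *options* $(\mathbf V_o)_{o\in\mathcal S}$ as follows. First draw $\mathbf V_0\sim\mu$. Then draw all $\mathbf V_{\theta,i}\sim\Gamma_\theta(\cdot|\mathbf V_0)$ conditionally independently.

Consider the *switching rule* that picks $\mathbf V_{\theta,1}$ with probability $\eta_\theta(\mathbf V_0,\mathbf V_{\theta,1})$, and picks $\mathbf V_0$ with the remaining probability. It is well defined by (14). It moves mass $\sum_\theta\Phi_\theta(\mathbf v_0,\mathbf v)$ from $\mathbf v_0$ to $\mathbf v$, so its output has exactly the law $P$.

*4) Codebook, encoder and decoder.* A *word* $w$ consists of options $(\mathbf v_o)_{o\in\mathcal S}$ and a label $\lambda:\mathcal J\to\mathcal S$. Let
$$R(w)=\Lambda^{-1}Q(\mathbf v_0)\prod_{\theta,i}\Gamma_\theta(\mathbf v_{\theta,i}|\mathbf v_0).$$
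The common randomness is the Poisson process of Lemma 1. Each point also carries an independent codeword with law $\bar P_X^{\otimes n}$ and an independent uniform $\xi$.

Given $\mathbf u$, let $\nu$ be the law of the word whose options are drawn as in step 3 and whose label is
$$\lambda(j)=\arg\max_o\tau(\mathbf u,j,\mathbf V_o),$$
with ties broken in a fixed order. The encoder selects a point by Lemma 1 and sends its codeword. Note that $r(w)\le2\Lambda L(\mathbf v_0)$.

The decoder computes the level of every point. A point with time $t$ and level $j$ receives as its *weight* the largest $i\in[\![1,n^2]\!]$ such that
$$\pi_jt\le\delta e^{-i}/|\mathcal J|.\tag{15}$$
Its weight is zero if there is no such $i$. Almost surely, finitely many points have positive weight. The decoder acts as follows.

- If there is exactly one, it outputs that point's option $\mathbf v_{\lambda(j)}$, where $j$ is the level of the point.
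- If there are several, it mixes their sequences $\mathbf v_0$. Independently at each position, it copies the letter from a point chosen with probability proportional to its weight.
- If there is none, it outputs a fixed sequence.

The encoder's selection ignores the codewords and the variables $\xi$. Hence $(\mathbf X,\mathbf Y,J)$ has the required law and is independent of the source, the words and the times. Given all of these, the levels of the other points are i.i.d. with a fixed law. The decoder uses $\mathbf Y$ only through the levels. The code is therefore regular.

### D. Analysis of the $L^1$ distance

Condition on $\mathbf U=\mathbf u$ and $J=j$, and write $\tau(\mathbf v)=\tau(\mathbf u,j,\mathbf v)$.

*1) Collisions.* Let $\kappa$ be the total weight of the unselected points. Let $\mathcal E=\{\kappa>0\}\cup\{Z>n^2\}$, with $Z$ as in Lemma 1.

**Lemma 2.** *Let $n\ge n_0$, and suppose that the selected word $w$ has $\beta_jL(\mathbf v_0)<1$. Outside $\mathcal E$, the decoder outputs the option $\mathbf v_{\lambda(j)}$ of $w$. Moreover, for every $\mathbf v$,*
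$$\mathbb P\{\mathcal E,\mathbf V=\mathbf v\mid w\}\le3\delta\sum_{\theta\in\Theta}\ell_{j\theta}(\mathbf v_0)\Gamma_\theta(\mathbf v|\mathbf v_0).\tag{16}$$

*Proof.* The quantities $\delta$, $\beta_jL(\mathbf v_0)$ and $\Gamma_1(\mathbf v|\mathbf v_0)$ are all at least $e^{-O(n)}$, uniformly in their arguments. Choose $n_0$ so that their product always exceeds $3e^{-n^2/2}$. This choice depends on neither $s$ nor $\tau$.

Condition also on a value $Z\le n^2$. The selected point has time $T\le2n^2\Lambda L(\mathbf v_0)$. By (15), its weight $\sigma$ satisfies
$$e^{-\sigma}\le\max\{e^{-n^2},\,e|\mathcal J|\pi_jT/\delta\}\le\beta_jL(\mathbf v_0)<1.$$
Thus $\sigma\ge1$, which proves the first assertion.

Record each unselected point of positive weight by its option of index $0$, say $\mathbf v'$, and by its weight $i$. By Lemma 1 and independent marking, these records form a Poisson process with intensity at most
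$$\sum_{j'\in\mathcal J}Q(\mathbf v')\,\pi_{j'}\,\frac{\delta e^{-i}}{|\mathcal J|\pi_{j'}}=\delta e^{-i}Q(\mathbf v').$$
A given list of $m$ records, taken in random order, therefore has probability at most $\frac1{m!}\prod_{l=1}^m\delta e^{-i_l}Q(\mathbf v'_l)$.

Suppose that the weights in the list sum to $\kappa_0\in[\![1,n^2]\!]$, and put $\theta=\kappa_0/\sigma\in\Theta$. Mixing $\mathbf v_0$ with independent $Q$-distributed sequences of these weights gives exactly $\Gamma_\theta(\cdot|\mathbf v_0)$. There are at most $\kappa_0^{m-1}$ choices of the weights. Hence
$$\begin{aligned}\mathbb P\{\kappa=\kappa_0,\mathbf V=\mathbf v\mid w,Z\}&\le e^{-\kappa_0}\Gamma_\theta(\mathbf v|\mathbf v_0)\sum_{m\ge1}\frac{\delta^m\kappa_0^{m-1}}{m!}\\&\le2\delta\,\ell_{j\theta}(\mathbf v_0)\Gamma_\theta(\mathbf v|\mathbf v_0).\end{aligned}$$
The last step uses $\delta\kappa_0\le1/12$ and $e^{-\kappa_0}=(e^{-\sigma})^\theta$. For fixed $Z$, distinct values of $\kappa_0$ give distinct values of $\theta$. Summing over $\kappa_0$ and averaging over $Z$ bounds the contribution of $\{Z\le n^2,\ 1\le\kappa\le n^2\}$ by two thirds of the right side of (16).

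The intensity bound also gives $\mathbb E[e^{\kappa/2}\mid w,Z]\le\exp(\delta\sum_{i\ge1}e^{-i/2})\le2$. The remaining event $\{Z>n^2\}\cup\{\kappa>n^2\}$ thus has probability at most $3e^{-n^2/2}$. By the choice of $n_0$, this is at most $\delta\,\ell_{j1}(\mathbf v_0)\Gamma_1(\mathbf v|\mathbf v_0)$. ∎

*2) Cancellation.* Let $\tau^*=\max_o\tau(\mathbf V_o)$ for the selected word. Given $\mathbf V_0$, let $\mathbf V'_\theta\sim\Gamma_\theta(\cdot|\mathbf V_0)$ be independent of the options. Lemma 2 bounds the loss caused by the channel:
$$\mathbb E[\tau^*-\tau(\mathbf V)]\le\zeta+3\delta\sum_\theta\mathbb E\big[\psi_{j\theta}(\mathbf V_0,\mathbf V'_\theta)\,(\tau^*-\tau(\mathbf V'_\theta))^+\big],\tag{17}$$
where
$$\zeta=\mu\{\beta_jL\ge1\}+3\delta\sum_\theta\mathbb E\big[\ell_{j\theta}(\mathbf V_0)\,\mathbb 1\{G_{j\theta}(\mathbf V'_\theta)>1\}\big].$$

We have $(\tau^*-\tau(\mathbf V'_\theta))^+\le\sum_o(\tau(\mathbf V_o)-\tau(\mathbf V'_\theta))^+$. For each $o$, choose $i\in\{1,2\}$ with $(\theta,i)\ne o$; this is why each kernel has two options. Then $(\mathbf V_0,\mathbf V_o,\mathbf V'_\theta)$ and $(\mathbf V_0,\mathbf V_o,\mathbf V_{\theta,i})$ have the same law. Also, $(\tau(\mathbf V_o)-\tau(\mathbf V_{\theta,i}))^+\le\tau^*-\tau(\mathbf V_{\theta,i})$. By the symmetry between $i=1$ and $i=2$, and then by (14), the last term of (17) is at most
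$$3\delta|\mathcal S|\sum_\theta\mathbb E\big[\psi_{j\theta}(\mathbf V_0,\mathbf V_{\theta,1})(\tau^*-\tau(\mathbf V_{\theta,1}))\big]\le\sum_\theta\mathbb E\big[\eta_\theta(\mathbf V_0,\mathbf V_{\theta,1})(\tau^*-\tau(\mathbf V_{\theta,1}))\big].$$

The right side is at most the expected loss of the switching rule relative to $\tau^*$. The output of that rule has law $P$, so its expected loss equals $\mathbb E\tau^*-\sum_{\mathbf v}P(\mathbf v)\tau(\mathbf v)$. Substituting into (17) and cancelling $\mathbb E\tau^*$ gives
$$\sum_{\mathbf v}P(\mathbf v)\tau(\mathbf v)-\mathbb E\tau(\mathbf V)\le\zeta.\tag{18}$$

*3) Analysis of $\zeta$.* We use $\mu\le2P$ throughout. By Markov's inequality, the first term of $\zeta$ is at most $2\beta_j^s\,\mathbb E_P[L^s]$.

For $\theta\ge s$ we have $\ell_{j\theta}\le(\beta_jL)^s$, so the expectation indexed by $\theta$ obeys the same bound. For $\theta<s$, inequality (13) bounds that expectation by
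$$2\,\mathbb E_P\big[G_{j\theta}\mathbb 1\{G_{j\theta}>1\}\big]\le2\,\mathbb E_P\big[G_{j\theta}^{s/\theta}\big]=2\beta_j^s\,\mathbb E_P\big[h_\theta^{s/\theta}\big].$$

After averaging over $\mathbf U$, all these moments factor over the $kn$ letters and are at most $K(s)^{kn}$. Now average (18) over the independent variables $\mathbf U$ and $J$. Since $2+6\delta|\Theta|\le3$, the quantity (12) is at most $3K(s)^{kn}\mathbb E[\beta_J^s]$. This proves Proposition 1. ∎

### E. Noise condition

It remains to show that mixing does not increase the relevant moments.

**Lemma 3.** *Fix $u$. Let $a=\max_vL(u,v)$, $b=\min_vL(u,v)$ and $p=\bar P\{L=b\mid u\}$. If (4) holds, then for $0<\theta\le s$,*
$$\mathbb E\big[h_\theta^{s/\theta}\mid U=u\big]\le\mathbb E\big[L^s\mid U=u\big].$$

*Proof.* All expectations are conditional on $U=u$. Define $\rho$ by $\rho^{1+\theta}=M_\theta(u)=\sum_vQ(v)L(u,v)^{1+\theta}$, so that $b\le\rho\le a$. Then $h_\theta=\phi(L)$, where
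$$\phi(t)=\frac{t^{1+\theta}+\theta\rho^{1+\theta}}{(1+\theta)t}.$$
The function $\phi$ decreases on $(0,\rho]$, has minimum $\phi(\rho)=\rho^\theta$, and satisfies $\phi(t)\le t^\theta$ for $t\ge\rho$.

We claim that, for every $z>0$,
$$\mathbb E(h_\theta-z)^+\le\mathbb E(L^\theta-z)^+.\tag{19}$$
By (9), $h_\theta$ and $L^\theta$ have the same mean. Hence (19) is equivalent to $\mathbb E(z-h_\theta)^+\le\mathbb E(z-L^\theta)^+$. There are three cases.

If $z\le\rho^\theta$, then $(z-h_\theta)^+=0$ and the claim holds.

If $z\ge\phi(b)$, then $h_\theta>z$ forces $L>\rho$, and thus $h_\theta\le L^\theta$. So (19) holds pointwise.

If $\rho^\theta<z<\phi(b)$, then
$$\mathbb E(z-h_\theta)^+\le(1-p)(z-\rho^\theta),\qquad\mathbb E(z-L^\theta)^+\ge p(z-b^\theta).$$
Furthermore,
$$z-b^\theta\le\phi(b)-b^\theta=\frac1b\int_b^\rho\theta t^\theta\,dt\le\frac ab(\rho^\theta-b^\theta).$$
Thus $z-\rho^\theta\le(1-b/a)(z-b^\theta)$, and (4) gives the claim.

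For $\gamma=s/\theta>1$, integrate (19) using $t^\gamma=\gamma(\gamma-1)\int_0^\infty(t-z)^+z^{\gamma-2}dz$. For $\theta=s$, the lemma is the equality of the means. ∎

*Proof of Theorem 1.* In case (i) we have $\Xi>1$. Theorem 2(i) gives the lower bound on $\varepsilon_n$ and a maximizer $s$ of (5). If $s=0$, the matching upper bound is $\varepsilon_n\le2$. Otherwise take $Q=Q_{1+s}$. Lemma 3 and (2) give $K(s)=e^{sI_{1+s}(U;V)}$, so (10) yields $\log\varepsilon_n\le-nE_{\rm sp}+O(\sqrt n\log n)$.

In case (ii), the monotonicity of $I_\alpha$ gives $E_{\rm sp}=\infty$. Take $Q=Q_\infty$. Lemma 3 and (2) give $K(s)\le e^{sI_\infty(U;V)}$ for every $s>0$. By (10),
$$\varepsilon_n\le6\exp\Big\{-s\big[n\big(I_0(X;Y)-kI_\infty(U;V)\big)-c\sqrt n\log n\big]\Big\}.$$
The constants $c$ and $n_0$ do not depend on $s$. Fix any $n\ge n_0$ for which the square bracket is positive, and let $s\to\infty$. This gives $\varepsilon_n=0$. ∎

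**Remark 4 (Some noise condition is necessary).** Let $X$ be uniform on 5 letters, and let $Y$ be a uniformly chosen pair containing $X$. Let $V$ be a uniform bit $U$ flipped with probability $0.01$, independently of the signals. Then $I_0(X;Y)=\log\frac52>I_\infty(U;V)$, so $E_{\rm sp}=\infty$.

Call $\sum\min\{P,P'\}$ the overlap of two distributions. Any two rows of this channel have overlap at least $1/4$. Under any code, the laws of $\mathbf V$ given two complementary source sequences therefore have overlap at least $4^{-n}$. Under the target, their overlap is at most $(2\sqrt{0.01\cdot0.99})^n<5^{-n}$. The triangle inequality, averaged over the source, gives $\varepsilon_n\ge4^{-n}-5^{-n}$. So Theorem 1 fails if (4) is replaced by positivity alone. We do not claim that (4) is the weakest sufficient condition.

**Remark 5 (Trade-off between distance and common randomness).** In the model of [3], $C$ is uniform and has a rate $R_0$. Round the at most $d^n$ weights of an optimal code to multiples of $1/\lceil e^{nR_0}\rceil$. This changes the distance by at most $d^ne^{-nR_0}$. The finite exponents of Theorems 1(i) and 2(ii) are therefore attained in that model as soon as $R_0\ge\log d+E_{\rm sp}$, and no larger rate improves them. The exact codes of Theorem 1(ii) use a finite but possibly nonuniform $C$. The least sufficient $R_0$, and the boundary case $I_0(X;Y)=kI_\infty(U;V)$, are not determined here.
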